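\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\sq}{\sqrt{q}}

\title{The Exact Contraction Constant of Horizon-Free Fixed-Step Methods\\
for Smooth and Strongly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum methods for an $L$-smooth and $\mu$-strongly convex cost function
are often compared by the factor by which they reduce the initial cost gap.
Methods that optimize this factor are given the number of iterations in advance.
This paper studies methods that are not,
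assuming that $\mu$ and $L$ are known and that the dimension is unrestricted.
With $q=\mu/L<1$, we show that a method with one momentum term
and one over-relaxation term reduces the gap by the factor
$\Lambda(q)(1-\sq)^{2k}$ at its $k$th iterate, for every $k$.
Here $\Lambda(q)$ is the limit of a scalar recursion;
it is less than $48-32\sqrt2\approx2.745$ and tends to this value as $q\to0$.
Our main result is a matching lower bound for every $q$:
no method whose step coefficients are fixed independently of the horizon
has a smaller constant, even asymptotically,
and even with unlimited memory and an arbitrary deterministic output rule.
This bound is strictly above the asymptotic constant
that is attainable with a known horizon,
by a factor of at least $(3+2\sqrt2)/4-o(1)$ as $q\to0$.
For adaptive deterministic methods that must meet the bound at every queried point,
we prove that the constant is at least $\pi^2/4-o(1)$ as $q\to0$.
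\end{abstract}

\section{Introduction}

In practice, a first-order method is usually stopped by an accuracy test
or by a time limit,
so a guarantee is most useful when it holds at every iteration of a single run.
Methods with optimized worst-case behavior often lack this property,
because their coefficients depend on the total number of iterations,
called the horizon.
The optimized gradient method (OGM)~\cite{ogm} is a mild example,
in which only the last step is affected.

Kim and Fessler~\cite{restart} met this difficulty
when they combined OGM with the adaptive restart schemes of~\cite{oc},
and they dropped the special last step.
They studied a class of accelerated first-order methods (AFM)
with momentum and over-relaxation,
tuned it for strongly convex quadratic functions,
and bounded the factor by which OGM with fixed restart
contracts the cost gap of a general strongly convex function.
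They left open which methods have the best linear rate for such functions.

The best rate is now known to be $(1-\sq)^2$ per iteration,
where $q$ is the inverse condition number.
It is attained by the triple momentum method (TMM)~\cite{tmm}
and by the information-theoretic exact method (ITEM)~\cite{item},
and the lower bound is due to Drori and Taylor~\cite{dt}.
For the contraction of the cost gap over a \emph{given} horizon,
Kim, Ryu and Das Gupta~\cite{itemf} derived the method ITEM-f,
following a numerical design in~\cite{item},
and Drori~\cite{drori} determined the exact oracle complexity.

Less is known about what is lost without the horizon.
Nothing is lost for the distance to the minimizer,
relative to the initial distance~\cite{item,dt}.
For the gradient norm,
Vernimmen and Glineur~\cite{vg} showed
that horizon-free fixed-step methods cannot be accelerated at all iterations
on smooth convex functions.
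In the strongly convex case, Vernimmen et al.~\cite{vggt} showed
that the optimal fixed-step method for the gradient norm
is unique and depends on the horizon.
To our knowledge, the best horizon-free constant for the cost gap
has not been determined.

This paper determines that constant, denoted $\Lambda(q)$,
for methods whose gradient evaluation points have fixed step coefficients.
This class includes every fixed restart schedule for OGM.
The constant is attained by the secondary sequence of a member of AFM,
so neither more memory nor a separate output can improve it.
The lower bound cannot be obtained from the oracle complexity at any one horizon,
which we show to be asymptotically smaller.
Our proof instead shows that, over any block of iterations,
a method either nearly coincides with TMM or suffers a permanent loss.
A method that nearly coincides with TMM is then slow on a second construction.
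For adaptive methods we obtain a weaker lower bound,
which concerns guarantees at all queried points.

Sec.~\ref{sec:prob} states the problem and reviews existing rates.
Sec.~\ref{sec:upper} analyzes the proposed member of AFM,
and Sec.~\ref{sec:lower} proves the matching lower bound.
Sec.~\ref{sec:compare} compares the result
with horizon-dependent and adaptive methods,
and Sec.~\ref{sec:conc} gives conclusions.

\section{Problem and Methods}\label{sec:prob}

\subsection{Contraction of the Cost Gap}

Let $\F_{\mu,L}(\R^d)$ be the class of $\mu$-strongly convex functions
with $L$-Lipschitz gradient, where $0<\mu<L$ are known.
We write $x_*$ for the minimizer of $f$ and $f_*$ for the minimum.
After dividing $f$ by $L$, we assume throughout that $L=1$ and $\mu=q$, and we set
\[
\rho:=1-\sq,\qquad m:=\frac{q}{1-q}.
\]

A \emph{horizon-free fixed-step method} evaluates $f$ and $\nabla f$ at the queries
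\begin{equation}\label{eq:fixed}
x_k=x_0-\sum_{i<k}H_{k,i}\nabla f(x_i),\qquad k=0,1,\ldots,
\end{equation}
where $H$ is one infinite array of real numbers that may depend on $q$.
After $k$ evaluations it outputs a point $\hat x_k$,
which may be any deterministic function of $k$, $x_0$ and
$(x_i,f(x_i),\nabla f(x_i))_{i<k}$.
Its worst-case contraction factor is
\[
r_k:=\sup\Big\{\frac{f(\hat x_k)-f_*}{f(x_0)-f_*}\;:\;
d\ge1,\ f\in\F_{q,1}(\R^d),\ x_0\ne x_*\Big\}.
\]

\subsection{Review of Accelerated First-order Methods}

The AFM class of~\cite{restart} with unit step size
starts from $y_0=x_0$ and iterates
\begin{equation}\label{eq:afm}
y_{k+1}=x_k-\nabla f(x_k),\qquad
x_{k+1}=y_{k+1}+\beta_k(y_{k+1}-y_k)+\gamma_k(y_{k+1}-x_k).
\end{equation}
The sequences $\{y_k\}$ and $\{x_k\}$ are called primary and secondary.
Table~\ref{tab:rates} lists bounds on $r_k$ for several horizon-free methods.
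The guarantees of TMM and ITEM concern distances,
and converting them by
$\frac q2\|x-x_*\|^2\le f(x)-f_*\le\frac12\|x-x_*\|^2$
costs a factor $1/q$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Cost Gap Contraction of Horizon-Free Fixed-Step Methods}
\label{tab:rates}
\begin{tabular}{|l||l|}
\hline
Method & Bound \\ \hline
Gradient method, step $2/(1+q)$ \cite{dgt} & $r_k\le((1-q)/(1+q))^{2k}$ \\ \hline
Nesterov's fast gradient method \cite{nesterov} & $r_k\le2\rho^k$ \\ \hline
OGM restarted every $T$ steps \cite{restart} & $r_{jT}\le(2/(qT^2))^j$ \\ \hline
TMM \cite{tmm} & $r_k\le q^{-2}\rho^{2k}$ \\ \hline\hline
Alg.~\ref{alg:hgm} (Theorem~\ref{thm:upper})
 & $r_k\le\Lambda(q)\rho^{2k}$, where $\Lambda(q)<2.746$ \\ \hline
Every method \eqref{eq:fixed} (Theorem~\ref{thm:lower})
 & $\limsup_k\rho^{-2k}r_k\ge\Lambda(q)$ \\ \hline
\end{tabular}
\end{table}

\subsection{Inequalities for Smooth and Strongly Convex Functions}

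For $f\in\F_{q,1}(\R^d)$ and $x\in\R^d$, define
\[
x^+:=x-\nabla f(x),\qquad x^{++}:=x-\tfrac1q\nabla f(x),\qquad
\varphi(x):=f(x)-\tfrac12\|\nabla f(x)\|^2 .
\]
The interpolation inequality~\cite[Thm.~4]{thg} states that, for all $x$ and $u$,
\[
f(u)\ge f(x)+\ip{\nabla f(x)}{u-x}+\tfrac12\|\nabla f(u)-\nabla f(x)\|^2
+\tfrac m2\|u^+-x^+\|^2 .
\]
Since $\nabla f(x)=m(x^+-x^{++})$, it has the two equivalent forms
\begin{gather}
\varphi(u)\ge\varphi(x)+\ip{\nabla f(x)}{u^+-x^+}+\tfrac m2\|u^+-x^+\|^2,
\label{eq:int1}\\
\varphi(x)-\tfrac m2\|x^+-x^{++}\|^2\le\varphi(u)-\tfrac m2\|u^+-x^{++}\|^2 .
\label{eq:int2}
\end{gather}

\begin{lemma}\label{lem:point}
For all $x,u\in\R^d$ and $\chi\in[0,1]$,
\[
f(x)-f_*\le\chi(\varphi(u)-f_*)-\tfrac m2\chi(1-\chi)\|u^+-x_*\|^2
+\tfrac12\|x-x_*-\chi(u^+-x_*)\|^2 .
\]
\end{lemma}

\begin{proof}
Let $g=\nabla f(x)$ and $\bar u=\chi u^++(1-\chi)x_*$.
Average \eqref{eq:int1} at $u$ and at $x_*$ with weights $\chi$ and $1-\chi$, and use
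$\chi\|u^+-x^+\|^2+(1-\chi)\|x_*-x^+\|^2\ge\chi(1-\chi)\|u^+-x_*\|^2$.
This gives the claim with its last term replaced by
$\ip g{x-\bar u}-\frac12\|g\|^2$,
which is at most $\frac12\|x-\bar u\|^2$.
\end{proof}

\section{Analysis of a Horizon-Free Member of AFM}\label{sec:upper}

This section defines $\Lambda(q)$ and gives a method that attains it.
The potential function has the form used for TMM and ITEM~\cite{item},
initialized here for the cost gap.
The additional step is to apply it at the latest iterate as well as at $x_*$.
This bounds the momentum,
and thus the overshoot of the secondary sequence
observed in~\cite[Sec.~4.3]{restart}.

\subsection{The Coefficients and the Constant $\Lambda(q)$}

Define
\begin{equation}\label{eq:n}
n_0:=\frac{1+\sq}{\sqrt{1-q}},\qquad
n_k:=\frac{n_{k-1}+\sqrt{q(n_{k-1}^2+1-q)}}{1-q},\qquad
B_k:=\frac{n_k^2+1}2 .
\end{equation}
Thus $n_k>1$, $B_0=1/\rho$ and $n_k-n_{k-1}=\sqrt{q(n_k^2+1)}$.
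Let $\delta_0:=\sq$ and $t_0:=1$, and for $k\ge1$ let
\[
\delta_k:=1-\frac{n_{k-1}}{n_k}\in(\sq,1),\qquad
t_k:=\frac{\delta_k}{2m(1-\delta_k)} .
\]
For $k\ge1$, the recursion gives the first of the following identities,
and the others follow by substitution:
\begin{equation}\label{eq:ids}
\begin{gathered}
\delta_k^2n_k^2=2qB_k,\qquad
\frac{B_{k-1}}{B_k}=1+q-\frac{2q}{\delta_k}=(1-q)\Big(1-\frac1{t_k}\Big),\\
m\,n_{k-1}^2t_k^2=\tfrac12(1-q)B_k,\qquad
4m\,t_k(t_k-1)=1+n_{k-1}^{-2}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:const}
The numbers $\Lambda_k:=2/((1-q)\rho^{2k}B_k)$
increase to a finite limit $\Lambda=\Lambda(q)$.
We have $\Lambda=4/((1-q)\nu^2)$, where $\nu:=\lim_k\rho^kn_k>n_0$, and
\begin{equation}\label{eq:bounds}
\frac{16}{\big(1+\sq+\sqrt{2+2\sq}\,\big)^2}\le\Lambda(q)\le
\frac{16}{(1+\sq+\sqrt2)^2}.
\end{equation}
In particular, $\Lambda(q)<48-32\sqrt2$, and $\Lambda(q)\to48-32\sqrt2$ as $q\to0$.
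\end{lemma}

\begin{proof}
Because $\delta_k>\sq$ for $k\ge1$,
the sequence $\rho^kn_k$ strictly increases,
and $\rho^{2k}B_k$ decreases by \eqref{eq:ids}.
Since $2\rho^{2k}B_k-(\rho^kn_k)^2=\rho^{2k}$,
they converge to some $\nu$ and to $\nu^2/2$ respectively.

For $s>0$, let $M_s(n)=n+\sqrt{n^2+s^2}$,
whose inverse is $M\mapsto(M-s^2/M)/2$.
Using $\rho n_k-n_{k-1}=\sq/M_1(n_k)$ and $1-\rho^2=\sq(1+\rho)$, we find that
\[
M_s(n_{k-1})\le\rho M_s(n_k)
\quad\Longleftrightarrow\quad
\frac{M_s(n_k)}{M_1(n_k)}\ge\frac{s^2(1+\rho)}{2\rho}.
\]
The right-hand inequality holds for $s=\rho$, since $M_\rho\ge\rho M_1$,
and it fails for $s=1$.
As $\rho^kM_s(n_k)\to2\nu$, we obtain $M_\rho(n_0)\le2\nu\le M_1(n_0)$.
Finally,
\[
\sqrt{1-q}\,M_s(n_0)=1+\sq+\sqrt{(1+\sq)^2+s^2(1-q)} .
\]
The last radicand is $2+2\sq$ for $s=1$
and $2+2q-q\rho^2\ge2$ for $s=\rho$, which proves \eqref{eq:bounds}.
\end{proof}

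\subsection{Proposed Method and Its Worst-case Bound}

\begin{algorithm}[ht]
\caption{Horizon-free gradient method (HGM-$q$)}\label{alg:hgm}
\begin{algorithmic}[1]
\State {\bf Input:} $f\in\F_{q,1}(\R^d)$, $x_0=y_0=w_0\in\R^d$.
\For{$k\ge0$}
\State $y_{k+1}=x_k-\nabla f(x_k)$
\State $w_{k+1}=(1-\delta_k)w_k+\delta_k\big(x_k-\frac1q\nabla f(x_k)\big)$
\State $x_{k+1}=\big(1-\frac1{t_{k+1}}\big)y_{k+1}+\frac1{t_{k+1}}w_{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

Eliminating $w_k=x_k+(t_k-1)(x_k-y_k)$ shows that
Alg.~\ref{alg:hgm} is the AFM \eqref{eq:afm} with
\[
\beta_k=\frac{(1-\delta_k)(t_k-1)}{t_{k+1}},\qquad
\gamma_k=\frac{\delta_k-q}{q\,t_{k+1}}-\beta_k .
\]

\begin{lemma}\label{lem:pot}
For every $k\ge0$ and every $u\in\R^d$, Alg.~\ref{alg:hgm} satisfies
\begin{equation}\label{eq:pot}
B_k\Big(\varphi(x_k)-\varphi(u)-\frac m2\|y_{k+1}-u^+\|^2\Big)
+\frac m2n_k^2\|w_{k+1}-u^+\|^2\le f(x_0)-\varphi(u).
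\end{equation}
\end{lemma}

\begin{proof}
Let $E_k$ be the left side minus the right side.
We have $w_1-y_1=-(\rho/\sq)\nabla f(x_0)$, $mn_0^2=q/\rho^2$
and $n_0^2-B_0=B_0-1=\sq/\rho$. Expanding and using \eqref{eq:int1} gives
\[
E_0=\frac{\sq}{\rho}\Big(\varphi(x_0)+\ip{\nabla f(x_0)}{u^+-y_1}
+\frac m2\|u^+-y_1\|^2-\varphi(u)\Big)\le0 .
\]
For $k\ge1$, place the origin at $x_k^{++}$
and write $\tilde\varphi(x)=\varphi(x)-\frac m2\|x^+\|^2$.
By \eqref{eq:int2}, $x_k$ minimizes $\tilde\varphi$. For every $j$,
\[
E_j=B_j\tilde\varphi(x_j)-(B_j-1)\tilde\varphi(u)-f(x_0)
-m\ip{n_j^2w_{j+1}-B_jy_{j+1}}{u^+}+\tfrac m2\|n_jw_{j+1}\|^2 .
\]
With this origin, $n_kw_{k+1}=n_{k-1}w_k$ and $y_{k+1}=(1-q)x_k$.
By \eqref{eq:ids},
\[
B_ky_{k+1}-B_{k-1}y_k=n_k^2\delta_k(1-\delta_k)w_k=n_k^2w_{k+1}-n_{k-1}^2w_k .
\]
The last two terms of $E_j$ are therefore equal for $j=k-1$ and $j=k$, and
\[
E_k-E_{k-1}=B_{k-1}\big(\tilde\varphi(x_k)-\tilde\varphi(x_{k-1})\big)
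+(B_k-B_{k-1})\big(\tilde\varphi(x_k)-\tilde\varphi(u)\big)\le0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Let $0<q<1$ and $f\in\F_{q,1}(\R^d)$.
For every $k\ge0$, Alg.~\ref{alg:hgm} satisfies
\[
f(x_k)-f_*\le\frac{2\,(f(x_0)-f_*)}{(1-q)B_k}
\le\Lambda(q)\,(1-\sq)^{2k}\,(f(x_0)-f_*).
\]
\end{theorem}

\begin{proof}
The second inequality is $\Lambda_k\le\Lambda$.
The first holds for $k=0$ because $\Lambda_0=2/(1+\sq)\ge1$.
For $k\ge1$, place the origin at $x_*$ and abbreviate
\[
y=y_k,\quad w=w_k,\quad t=t_k,\quad s=n_{k-1}^{-2},\quad
\Gamma=f(x_0)-f_*,\quad \psi=\varphi(x_{k-1})-f_*-\tfrac m2\|y\|^2 .
\]
Here $\psi\ge0$ by \eqref{eq:int1}.
Lemma~\ref{lem:pot} at index $k-1$, with $u=x_*$ and with $u=x_{k-1}$, yields
\begin{equation}\label{eq:two}
\frac{1+s}{2m}\psi+\frac12\|w\|^2\le\frac{s\Gamma}m,\qquad
\frac sm\psi+\frac s2\|y\|^2+\frac12\|w-y\|^2\le\frac{s\Gamma}m .
\end{equation}
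Let $\lambda=\rho(1+s)/2\in(0,1)$.
Apply Lemma~\ref{lem:point} with $u=x_{k-1}$ and $\chi=(t-1+\lambda)/t$.
Since $x_k-\chi y=(w-\lambda y)/t$,
\begin{align*}
t^2(f(x_k)-f_*)\le{}&t(t-1+\lambda)\psi
+\tfrac12\big[m(t-1+\lambda)^2-\lambda(1-\lambda)\big]\|y\|^2\\
&+\tfrac12(1-\lambda)\|w\|^2+\tfrac12\lambda\|w-y\|^2 .
\end{align*}
We compare this with the average of the inequalities \eqref{eq:two}
with weights $1-\lambda$ and $\lambda$.
The right side is at most $s\Gamma/m$ provided that
\begin{equation}\label{eq:need}
m(t-1+\lambda)^2\le\lambda(1+s-\lambda),\qquad
mt(t-1+\lambda)\le\tfrac12(1+s)-\tfrac12\lambda(1-s).
\end{equation}
Let $\bar t=(1+\sq)/(2\sq)$, so that $4m\bar t(\bar t-1)=1$.
By \eqref{eq:ids}, $t>1$ and $4m(t-\bar t)(t+\bar t-1)=s$.
Hence $0\le t-\bar t\le s/(4m)$. It follows that
\[
t-1+\lambda\le(1+s)\Big(\frac1{4m\bar t}+\frac\rho2\Big)=\frac{(1+s)(1-q)}{2\sq}.
\]
This proves the first inequality in \eqref{eq:need},
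whose right side is $(1+s)^2(1-q)/4$.
Since $4mt(t-1)=1+s$, the second is equivalent to $\rho(2mt+1-s)\le1$.
This holds because $\rho(2m\bar t+1)=1$ and $2m(t-\bar t)\le s$.
Thus $f(x_k)-f_*\le\Gamma/(mn_{k-1}^2t_k^2)$,
and \eqref{eq:ids} completes the proof.
\end{proof}

\section{Lower Bound for Horizon-Free Fixed-Step Methods}\label{sec:lower}

This section shows that the constant of Theorem~\ref{thm:upper} cannot be reduced,
even on a sufficiently long finite range of iterations.

\begin{theorem}\label{thm:lower}
For every $q\in(0,1)$ and $\varepsilon\in(0,1)$
there is an integer $T$ with the following property.
For every horizon-free fixed-step method, with any deterministic output rule,
each set of $T$ consecutive positive integers contains a $k$ such that
\[
r_k\ge(1-\varepsilon)\,\Lambda(q)\,(1-\sq)^{2k}.
\]
The inequality is witnessed by a function in $\F_{q,1}(\R^{k+1})$.
\end{theorem}

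Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the exact constant.

\begin{corollary}
For every $q\in(0,1)$, the minima over horizon-free fixed-step methods of
$\sup_k\rho^{-2k}r_k$ and of $\limsup_k\rho^{-2k}r_k$ both equal $\Lambda(q)$.
Both are attained by Alg.~\ref{alg:hgm} with $\hat x_k=x_k$.
\end{corollary}

Fix a method and let $x_0=0$.
Write $y_{k+1}=x_k^+$ and $c_k=x_k^{++}$.
Substituting $\nabla f(x_i)=q(x_i-c_i)$ repeatedly into \eqref{eq:fixed} gives
\begin{equation}\label{eq:G}
x_k=\sum_{i<k}G_{k,i}\,c_i,
\end{equation}
where the array $G$ depends only on $H$ and $q$.

\subsection{Constructing a Function One Piece at a Time}

For a proper, closed and $m$-strongly convex function $h$, the Moreau envelope
\[
f(x)=\min_u\big\{h(u)+\tfrac12\|x-u\|^2\big\}
\]
belongs to $\F_{q,1}$, since $m/(1+m)=q$.
It has the same minimizer and minimum as $h$,
and the minimizing $u$ is $x^+$.
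If $h$ is replaced by a larger function of the same type
that has the same value at $x^+$, then $x^+$ is still the minimizing $u$.
So $f(x)$ and $\nabla f(x)$ do not change.
This lets us modify $h$ while preserving earlier oracle answers.

We use $h(u)=m(\frac12\|u\|^2+\ell(u))$,
where $\ell$ is a maximum of finitely many affine \emph{pieces}.
The negative gradient of a piece is called its \emph{center}.
The optimality condition for $x^+$ shows that
\begin{equation}\label{eq:hull}
x^+=(1-q)x+qx^{++},\qquad x^{++}\in\operatorname{conv}\{\text{centers}\}.
\end{equation}

Let $e_0,e_1,\ldots$ be the coordinate vectors,
and let $V_k=\operatorname{span}\{e_0,\ldots,e_{k-1}\}$.
A \emph{position at time $k$} is a triple $(\ell,w,\Delta)$
with $w$ and all centers in $V_k$, and with \emph{margin} $\Delta>0$, such that
\begin{equation}\label{eq:pos}
\ell(w)\le0,\qquad p(y_j)\le\ell(y_j)\quad(1\le j\le k),
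\qquad\text{where } p(u):=\Delta-\ip w{u-w}.
\end{equation}
Here the $y_j$ come from running the method on the function defined by $\ell$.
By \eqref{eq:G} and \eqref{eq:hull},
the points $x_0,\ldots,x_k$, $y_1,\ldots,y_k$ and $c_0,\ldots,c_{k-1}$ lie in $V_k$.
At time $0$ we start with no pieces, $w=0$ and $\Delta=1$.
The next lemma describes a \emph{move} to the next time.

\begin{lemma}\label{lem:move}
Let $(\ell,w,\Delta)$ be a position at time $k$, and let $a>0$.
Let $\tau$ be an affine function with gradient in $V_k$
such that $p+\tau\le\ell$ at $y_1,\ldots,y_k$.
Form $\ell'$ by adding the piece $p(u)+\tau(u)-a\ip{e_k}u$.
Then the first $k$ oracle answers are preserved,
and $\ip{e_k}{y_{k+1}}=qa\theta$,
where $\theta\in[0,1]$ is the weight of the new center in $c_k$.
Moreover, let
\[
b=\frac{\Delta+\tau(w)}a,\qquad
\kappa\ge\max\{0,\ qa(a-b)\theta-\tau(y_{k+1})\},\qquad
\Delta'=\Delta-b^2-\kappa .
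\]
If $\Delta'>0$, then $(\ell',w+be_k,\Delta')$ is a position at time $k+1$,
and its inequalities \eqref{eq:pos} at $y_1,\ldots,y_k$ have slack at least $\kappa$.
\end{lemma}

\begin{proof}
The points $y_1,\ldots,y_k$ are orthogonal to $e_k$,
so $\ell'=\ell$ there and the answers are preserved.
The formula for $\ip{e_k}{y_{k+1}}$ follows from \eqref{eq:hull}.
At $w+be_k$, the old pieces have the same values as at $w$,
and the new piece equals $\Delta+\tau(w)-ab=0$.
The new function $p$ is $p'(u)=p(u)-b\ip{e_k}u-\kappa$.
It equals $p-\kappa$ at the earlier points.
At $y_{k+1}$ it is at most the new piece, by the choice of $\kappa$.
\end{proof}

No move decreases $\|w\|$.
A \emph{plain move with ratio} $\delta\in(q,1)$ uses
$\tau=0$, $a^2=\Delta/\delta$ and $\kappa=qa(a-b)$.
It is always available, and it gives
\begin{equation}\label{eq:plain}
b=\delta a,\qquad b^2=\delta\Delta,\qquad \Delta'=(1-\delta)(1-q/\delta)\Delta .
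\end{equation}
For $\delta=\sq$ we have $\kappa=\sq\rho\Delta$ and $\Delta'=\rho^2\Delta$.
Plain moves reveal one coordinate per query
and reproduce the rate of the zero-chain construction in~\cite{dt}.
We begin with the ratios of Alg.~\ref{alg:hgm}.

\begin{lemma}\label{lem:open}
After $k\ge1$ plain moves with ratios $\delta_0,\ldots,\delta_{k-1}$,
the position satisfies $f(x_0)-\frac m2\|w\|^2=mB_{k-1}\Delta$.
\end{lemma}

\begin{proof}
The first piece is $1-q^{-1/4}\ip{e_0}u$. It gives
$f(x_0)=m(1-\sq/2)$, $\|w\|^2=\sq$ and $\Delta=\rho^2$,
so both sides equal $m\rho$.
For $k\ge1$, the move with ratio $\delta_k$
lowers the left side by $m\delta_k\Delta/2$.
It lowers the right side by the same amount, because \eqref{eq:ids} gives
\[
B_k(1-\delta_k)(1-q/\delta_k)
=B_{k-1}-B_k(\delta_k^2-q)/\delta_k=B_{k-1}-\delta_k/2 .\qedhere
\]
\end{proof}

\subsection{Departures from Triple Momentum Increase the Margin}

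Let $\bar\beta=\rho^2/(1-q)\in(0,1)$.
Starting from $\bar y_0=\bar w_0=0$, and given inputs $\bar c_0,\bar c_1,\ldots$,
consider the recursion of TMM:
\begin{equation}\label{eq:tmm}
\bar x_j=\bar\beta\bar y_j+(1-\bar\beta)\bar w_j,\qquad
\bar y_{j+1}=(1-q)\bar x_j+q\bar c_j,\qquad
\bar w_{j+1}=\rho\bar w_j+\sq\,\bar c_j .
\end{equation}
Then $\bar x_j=\sum_{i<j}\bar G_{j,i}\bar c_i$ with $\bar G_{j,i}\ge0$.
Let $X_j:=1-\sum_{i<j}\bar G_{j,i}$.
Taking all $\bar c_i=1$ gives $X_0=1$ and $X_j=\rho^2X_{j-1}+(1-\bar\beta)\rho^j$, so
\begin{equation}\label{eq:X}
X_j=\frac{2\rho^j-\rho^{2j+1}}{1+\sq},
\end{equation}
which decreases in $j$.

\begin{lemma}\label{lem:rigid}
For every integer $W\ge1$ and every $\varepsilon'>0$
there is $\zeta>0$, depending only on $(q,W,\varepsilon')$,
such that for every position at a time $k\ge1$ with margin $\Delta$,
at least one of the following holds.
\begin{enumerate}
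\item[(i)] Some $W$ moves lead to a position
with margin at least $(1+\zeta)\rho^{2W}\Delta$.
\item[(ii)] $|G_{k+j,k+i}-\bar G_{j,i}|\le\varepsilon'$ for all $0\le i<j<W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Below, $C$ and the constants in $O(\cdot)$ depend only on $q$ and $W$.
Let $\Pi$ be $\Delta^{-1/2}$ times the orthogonal projection onto
$\operatorname{span}\{e_k,\ldots,e_{k+W-1}\}$, so $\Pi$ vanishes on $V_k$.
Fix a threshold $\omega\in(0,1)$, to be chosen at the end.

Consider $W$ plain moves with ratio $\sq$, indexed by $j=0,\ldots,W-1$.
Move $j$ starts from a vector $w^{j}$ and margin $\Delta_j=\rho^{2j}\Delta$.
It adds the center $v_j=w^j+q^{-1/4}\Delta_j^{1/2}e_{k+j}$,
whose weight in $c_{k+j}$ we denote by $\theta_j$,
and it sets $w^{j+1}=\rho w^j+\sq\,v_j$.
The coordinates of $\Pi w^j$ and $\Pi v_j$ in the basis $e_k,e_{k+1},\ldots$
depend only on $q$ and $j$,
and the vectors $\Pi v_j$ are linearly independent. Define
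\[
D_j:=\Pi\big(x_{k+j}-\bar\beta y_{k+j}-(1-\bar\beta)w^j\big).
\]
This vector lies in $V_{k+j}$ and is determined before move $j$, and $D_0=0$.
Call $j$ \emph{irregular} if $\|D_j\|>\omega$ or $\theta_j<1-\omega$.

Suppose that an irregular index exists, and let $j$ be the first.
We modify move $j$ so that it produces a margin of at least
$(1+\zeta)\rho^2\Delta_j$, where $\zeta>0$ depends only on $(q,W,\omega)$.
Plain moves with ratio $\sq$ for the remaining steps then give (i).

\emph{Case 1: $\|D_j\|\le\omega$ and $\theta_j<1-\omega$.}
Lemma~\ref{lem:move} permits the smaller value $\kappa=\theta_j\sq\rho\Delta_j$.
The margin is then at least $(\rho^2+\omega\sq\rho)\Delta_j$.

\emph{Case 2: $\|D_j\|>\omega$.}
Here $j\ge1$. Keep $a^2=\Delta_j/\sq$,
and for a small $s\in(0,1)$ tilt the new piece by
\[
\tau(u)=s\Delta\,\ip{\hat d}{\Pi(u-y_{k+j})},\qquad \hat d=D_j/\|D_j\| .
\]
We first check that this is allowed.
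All existing centers have $\Pi$-images of norm at most $C$,
and $\|D_i\|\le1$ for $i<j$.
Induction using \eqref{eq:hull} gives $\|\Pi y_i\|\le C$ for $i\le k+j$.
Hence $|\tau|\le Cs\Delta$ at $w^j$ and at $y_1,\ldots,y_{k+j}$.
We have $\tau(y_{k+j})=0$,
and move $j-1$ left slack at least $\sq\rho\Delta_{j-1}$ at all earlier points.
So Lemma~\ref{lem:move} applies when $s$ is small.

Let $y$, $c$ and $\theta$ denote $y_{k+j+1}$, $c_{k+j}$
and the weight of the new center after this tilted move.
With the smallest permitted $\kappa$, the new margin is the minimum of
\[
\Delta_j-b^2\qquad\text{and}\qquad S:=\Delta_j-b^2-qa(a-b)\theta+\tau(y),
\]
where
\[
b^2=\sq\,\frac{(\Delta_j+\tau(w^j))^2}{\Delta_j},\qquad
qa(a-b)=\sq\rho\Delta_j-q\tau(w^j).
\]
For small $s$, we thus have $\Delta_j-b^2\ge(\rho^2+\sq\rho/2)\Delta_j$
and $qa(a-b)\ge\sq\rho\Delta_j/2$. Expanding $S$ gives
\[
S=\rho^2\Delta_j+qa(a-b)(1-\theta)
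+\big[\tau(y)-(1-\rho^2)\tau(w^j)\big]-\sq\,\frac{\tau(w^j)^2}{\Delta_j}.
\]
By \eqref{eq:hull} and $(1-q)\bar\beta=\rho^2$, the bracket equals
\[
s\Delta\,\ip{\hat d}{\Pi(y-\rho^2y_{k+j}-(1-\rho^2)w^j)}
=s\Delta\big((1-q)\|D_j\|+q\ip{\hat d}{\Pi(c-w^j)}\big).
\]
The new center is $w^j-s\Delta^{1/2}\hat d+ae_{k+j}$, with $\hat d\perp e_{k+j}$.
Therefore $\ip{\hat d}{\Pi(c-w^j)}\ge-s-C(1-\theta)$, and
\[
S\ge\rho^2\Delta_j+(1-\theta)\big(\tfrac12\sq\rho\Delta_j-Cs\Delta\big)
+s\Delta\big((1-q)\omega-Cs\big).
\]
A sufficiently small $s$, depending only on $(q,W,\omega)$,
gives $S\ge(\rho^2+s(1-q)\omega/2)\Delta_j$, as required.

Finally, suppose that no index is irregular.
Then $\Pi c_{k+j}=\Pi v_j+O(\omega)$ for all $j<W$.
Thus $(\Pi x_{k+j},\Pi y_{k+j},\Pi w^j)$ starts at zero
and satisfies \eqref{eq:tmm} with inputs $\Pi c_{k+j}$,
up to an error $O(\omega)$ in each equation.
Comparing the resulting expression for $\Pi x_{k+j}$ with \eqref{eq:G} gives
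\[
\sum_{i<j}\big(G_{k+j,k+i}-\bar G_{j,i}\big)\,\Pi c_{k+i}=O(\omega).
\]
For small $\omega$, the matrix with columns $\Pi c_k,\ldots,\Pi c_{k+W-1}$
has smallest singular value at least $1/C$,
since it is close to the fixed full-rank matrix with columns $\Pi v_j$.
Hence $G_{k+j,k+i}-\bar G_{j,i}=O(\omega)$.
Choosing $\omega$ small enough in terms of $(q,W,\varepsilon')$ gives (ii).
\end{proof}

\subsection{Converting the Margin into a Cost Gap}

The next construction keeps a single new piece for several queries.
It then offers two completions of the function,
and no output can be accurate for both.

\begin{lemma}\label{lem:close}
Let $(\ell,w,\Delta)$ be a position at time $k$, and let $a=\sqrt\Delta$.
Add the piece $p(u)-a\ip{e_k}u$, and run the method on the resulting function.
Suppose that $W\ge0$ and $X\in[0,1]$ satisfy
\begin{equation}\label{eq:lag}
\ip{e_k}{x_{k+j}}\le a(1-X)\qquad(0\le j<W).
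\end{equation}
Then some $f\in\F_{q,1}(\R^{k+1})$ preserves the first $k$ answers and satisfies
\[
f_*\ge\tfrac m2\|w\|^2,\qquad f(\hat x_{k+W})-f_*\ge\tfrac12q\rho^2X^2\Delta .
\]
\end{lemma}

\begin{proof}
The first $k$ answers are preserved by Lemma~\ref{lem:move}.
The new piece contributes to $h$ the quadratic
\[
Q(u)=\tfrac m2\big(\|u-w-ae_k\|^2+\|w\|^2+\Delta\big).
\]
At $w+\sigma e_k$ with $0\le\sigma\le a$, the new piece equals $\Delta-a\sigma\ge0$
and the old pieces are nonpositive.
So $h\ge Q$ everywhere, with equality on this segment,
and $h$ is minimized at $w+ae_k$.

Let $\sigma_0=a-(1-q)aX\in[0,a]$.
Every center has $e_k$-coordinate $0$ or $a$,
so \eqref{eq:hull} and \eqref{eq:lag} give $\ip{e_k}{y_i}\le\sigma_0$ for all $i\le k+W$.
Let $h'$ equal $h$ on the half-space $\ip{e_k}u\le\sigma_0$ and $+\infty$ elsewhere.
The envelopes $f$ and $f'$ of $h$ and $h'$ give the same first $k+W$ answers,
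and hence the same output $\hat x=\hat x_{k+W}$.
Both have minimum at least $\frac m2\|w\|^2$.

Put $\xi=a-\ip{e_k}{\hat x}$.
If $\xi\ge\rho aX$, strong convexity gives
$f(\hat x)-f_*\ge q\xi^2/2\ge q\rho^2X^2\Delta/2$.
Otherwise, the distance from $\hat x$ to the half-space is
$(1-q)aX-\xi\ge\sq\rho aX$,
and the definition of the envelope gives the same bound for $f'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

By \eqref{eq:X}, we can choose $W\ge1$ such that
\[
X:=\sqrt{1-\varepsilon/2}\;\frac{2\rho^{W-1}}{1+\sq}<X_{W-1}.
\]
Take $\zeta$ from Lemma~\ref{lem:rigid} with $\varepsilon'=(X_{W-1}-X)/W$,
and choose an integer $M$ with $(1+\zeta)^M\rho^2\ge4$.
For any $k_0\ge1$, start from the position of Lemma~\ref{lem:open} at time $k_0$,
and call its margin $\Delta^0$.
Apply Lemma~\ref{lem:rigid} to successive blocks of $W$ queries,
making the moves in (i) as long as they are available, for at most $M$ blocks.

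Suppose that (i) fails at some time $k'$,
where the margin is $\Delta\ge\rho^{2(k'-k_0)}\Delta^0$.
Then (ii) holds. Since (ii) concerns only the coefficients of the method,
it also applies to the run in Lemma~\ref{lem:close}.
In that run, $\ip{e_{k'}}{c_i}$ is zero for $i<k'$
and lies in $[0,a]$ for $i\ge k'$.
Because $\bar G\ge0$, for $j<W$ we have
\[
\ip{e_{k'}}{x_{k'+j}}\le a\sum_{i<j}(\bar G_{j,i}+\varepsilon')
\le a(1-X_j+W\varepsilon')\le a(1-X).
\]
So Lemma~\ref{lem:close} applies with this $W$ and $X$.
If instead (i) holds for all $M$ blocks,
we apply Lemma~\ref{lem:close} at time $k_0+MW$
with no further queries and with $1$ in place of $X$.
In either case we obtain $k\in[k_0,k_0+MW]$ and a function with
\[
f(\hat x_k)-f_*\ge\Big(1-\frac\varepsilon2\Big)\frac{2q}{(1+\sq)^2}\,
\rho^{2(k-k_0)}\Delta^0 .
\]
The construction is unaffected by unused coordinates,
so it can be carried out in $\R^{k+1}$.

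The value $f(x_0)$ has been preserved, and $\|w\|$ has not decreased.
Lemmas~\ref{lem:open} and~\ref{lem:close} therefore give
$f(x_0)-f_*\le mB_{k_0-1}\Delta^0$.
Also $x_0\neq x_*$, since $\nabla f(x_0)\ne0$.
Dividing, and using $(1-q)/(1+\sq)^2=\rho^2/(1-q)$, we find
\[
r_k\ge(1-\varepsilon/2)\,\Lambda_{k_0-1}\,\rho^{2k}.
\]
Choose $K\ge1$ such that $\Lambda_{K-1}\ge(1-\varepsilon/2)\Lambda$,
and let $T=K+MW$.
Any $T$ consecutive positive integers
contain an interval $[k_0,k_0+MW]$ with $k_0\ge K$,
which proves the theorem. \qed

\section{Comparison with Other Classes of Methods}\label{sec:compare}

\subsection{Methods That Know the Horizon}

This section verifies that Theorem~\ref{thm:lower}
exceeds every lower bound that remains valid when the horizon is known.
An asymptotic upper bound suffices for this purpose.
We obtain one by following Alg.~\ref{alg:hgm}
with a phase that uses the sequence \eqref{eq:n} in reverse.\footnote{%
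Reversing a coefficient sequence is the idea behind OGM-G~\cite{ogmg}
and H-duality~\cite{hdual}.
Proposition~\ref{prop:known} is only a self-contained benchmark,
and it does not improve on the methods of~\cite{itemf,drori}.}

\begin{proposition}\label{prop:known}
Let $0<q<1$ and $N=k+j+1$ with $k,j\ge0$.
A fixed-step method depending on $(k,j)$ uses $N$ gradients
and guarantees, for every $f\in\F_{q,1}(\R^d)$,
\[
f(\hat x_N)-f_*\le\frac{4n_k^2}{n_j^2(n_k^2-1)^2}\,(f(x_0)-f_*).
\]
\end{proposition}

\begin{proof}
Let $x$ be the latest query and $y=x^+$.
Say that $(x,z)$ has property $P(\eta,\Omega)$ if
\begin{equation}\label{eq:P}
\varphi(x)-\varphi(u)+\tfrac m2\big(\|u^+-z\|^2-(1-\eta)\|y-z\|^2\big)\le\Omega
\qquad\text{for all }u.
\end{equation}
Taking $u=x$ gives $\frac m2\eta\|y-z\|^2\le\Omega$.
So $P(\eta,\Omega)$ implies $P(\eta',\Omega\eta'/\eta)$ whenever $\eta'\ge\eta>0$.

Run Alg.~\ref{alg:hgm} through the query $x_k$,
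and define $z$ by $n_k^2w_{k+1}=B_ky_{k+1}+(B_k-1)z$.
Let $\Gamma=f(x_0)-f_*$.
Rearranging \eqref{eq:pot} and using $\varphi(x_k)\ge f_*$
gives $P((B_k-1)/n_k^2,\ \Gamma/(B_k-1))$.
Put $\eta_i=B_i/n_i^2$. Since $(B_k-1)/n_k^2<1/2<\eta_j$,
we obtain $P(\eta_j,\Omega_j)$ with $\Omega_j=\Gamma\eta_jn_k^2/(B_k-1)^2$.

For $i=j,\ldots,1$, let $\delta=\delta_i$ and $\alpha=B_{i-1}/B_i$,
and replace $(x,z)$ by
\[
x'=\frac{(1-\delta)y+(\delta-q)z}{1-q},\qquad z'=\alpha z+(1-\alpha)(x')^{++}.
\]
We claim that this turns $P(\eta_i,\Omega)$ into $P(\eta_{i-1},\alpha\Omega)$.
Place the origin at $(x')^{++}$, and define $\tilde\varphi$ as in Lemma~\ref{lem:pot}.
The left side of \eqref{eq:P} becomes
\[
\tilde\varphi(x)-\tilde\varphi(u)-m\ip z{u^+}
+\frac m2B_i\Big[\frac{\|y-z\|^2}{n_i^2}+\frac{2\ip yz}{B_i}\Big].
\]
With $y'=(x')^+$ and $v=y-z$, the identities \eqref{eq:ids} give
\[
\frac{z'}{B_{i-1}}=\frac z{B_i},\qquad y'-y=-(\delta v+qz),\qquad
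\frac{y'-z'}{n_{i-1}}=\frac{v+2qz/\delta}{n_i}.
\]
The first term in the bracket increases by $2\ip{\delta v+qz}z/B_i$,
and the second decreases by the same amount.
Hence the new left side equals $\alpha$ times the old one plus
$\tilde\varphi(x')-\alpha\tilde\varphi(x)-(1-\alpha)\tilde\varphi(u)$.
The latter is nonpositive by \eqref{eq:int2}, which proves the claim.

We end with $P(\eta_0,\Omega_jB_0/B_j)$, where $\eta_0=1/(1+\sq)$.
Output $\hat x_N=(y+\sq\,z)/(1+\sq)$.
For this point, the bound of Lemma~\ref{lem:point} with $u=x$ and $\chi=\rho$ expands to
\[
\rho\Big(\varphi(x)-f_*
+\frac m2\big(\|x_*-y\|^2-2\ip{x_*-y}{z-y}+\eta_0\|z-y\|^2\big)\Big).
\]
By \eqref{eq:P} at $u=x_*$, this is at most $\rho\Omega_jB_0/B_j=\Omega_j/B_j$,
which is the stated bound.
\end{proof}

When $k,j\to\infty$, Lemma~\ref{lem:const} shows that
the factor in Proposition~\ref{prop:known} is asymptotic to
\[
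\frac{4}{\rho^2\nu^4}\,\rho^{2N}=\frac{n_0^2}{\nu^2}\,\Lambda(q)\,\rho^{2N}.
\]
For fixed-step methods, not knowing the horizon
thus increases the best asymptotic constant by a factor of at least
\[
\frac{\nu^2}{n_0^2}=\frac4{(1+\sq)^2\Lambda(q)}>1 .
\]
This factor tends to $(3+2\sqrt2)/4\approx1.457$ as $q\to0$.

\subsection{Adaptive Methods}

The proof of Theorem~\ref{thm:lower} transfers information about the coefficients
from one function to another, so it does not cover adaptive methods.
For these we give a different bound,
under the requirement, met by Alg.~\ref{alg:hgm},
that the guarantee hold at every query.
A query here is any point at which $f$ or $\nabla f$ is evaluated.
The bound applies, for example, to the secondary sequence of AFM
under the gradient restart and decreasing $\gamma$ schemes of~\cite{restart}.

\begin{proposition}\label{prop:adaptive}
Let $0<q<1$ and $d\ge1$.
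Suppose that the queries of a deterministic first-order method satisfy
$f(x_k)-f_*\le K\rho^{2k}(f(x_0)-f_*)$
for all $k\ge0$, all $x_0$ and all $f\in\F_{q,1}(\R^d)$. Then
\[
K\ge\bigg(\frac{\arctan(q^{-1/4})}{1+q^{1/4}}\bigg)^2 .
\]
The right side tends to $\pi^2/4$ as $q\to0$.
\end{proposition}

\begin{proof}
Run the method on $\frac q2\|x\|^2$ from $x_0=e_0$.
Let $\xi_k=\ip{e_0}{x_k}$ and $Z_k=\max\{0,\min_{j\le k}\xi_j\}$.
Then $Z_0=1$, the sequence $Z_k$ is nonincreasing, and $Z_k\le\sqrt K\rho^k$.

Suppose that $Z_k<Z:=Z_{k-1}$. The function
\[
f(x)=\tfrac q2\|x\|^2+\tfrac{1-q}2\max\{0,Z-\ip{e_0}x\}^2
\]
is in $\F_{q,1}$ and gives the same first $k$ answers, and hence the same $x_k$.
Its minimizer is $(1-q)Ze_0$, and
\[
f(x_0)-f_*=\tfrac q2\big(1-(1-q)Z^2\big)\le\tfrac q2(1+\sq-Z^2),\qquad
f(x_k)-f_*\ge\tfrac12\big(\xi_k-(1-q)Z\big)^2 .
\]
Since $Z_k\ge\xi_k$ in this case, the guarantee implies
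\[
Z_{k-1}-Z_k\le qZ_{k-1}+\sqrt{qK}\,\rho^k\sqrt{1+\sq-Z_{k-1}^2}.
\]
This also holds when $Z_k=Z_{k-1}$.
The integrand below is increasing, so
\[
\arctan(q^{-1/4})=\int_0^1\frac{dZ}{\sqrt{1+\sq-Z^2}}
\le\sum_{k\ge1}\big(q^{3/4}Z_{k-1}+\sqrt{qK}\,\rho^k\big)
\le\sqrt K\,(q^{1/4}+1).\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:conc}

For horizon-free fixed-step methods with known $\mu$ and $L$,
in unrestricted dimension,
the best constant in the cost gap bound $K(1-\sq)^{2k}$ is exactly $\Lambda(q)$.
It is attained within the AFM class,
at the points where the gradients are evaluated.
As $q\to0$, this constant tends to $48-32\sqrt2\approx2.745$,
whereas a known horizon allows an asymptotic constant tending to about $1.884$.

We have not determined the best constant for adaptive methods.
For deterministic methods judged at every query,
it lies between $\pi^2/4-o(1)\approx2.467$ and $48-32\sqrt2$ as $q\to0$.
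Closing this gap remains open,
as does the case of adaptive methods with a separate output.

\end{document}
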